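# The Optimal Number of Weak-Learner Calls in Replicable Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many calls to an $\eta$-replicable weak learner with advantage $\gamma$ a $\rho$-replicable booster needs to reach error $\varepsilon$. With $T=\ln(1/\varepsilon)/\gamma^2$ and $\lambda=T\eta/\rho$, the answer is $\Theta(T\ln(2+\lambda)+\lambda^2)$. Hence the replicability that the majority-of-majorities algorithm of Larsen, Mathiasen and Svendsen demands of its weak learner is optimal for its number of calls. With a logarithmic factor more calls, the demand can be relaxed from about $\rho\gamma^2$ to about $\rho\gamma$, and no further. For constant $\eta$, replicability squares the number of calls, however many examples are available.

## 1 Introduction

An algorithm is replicable if a second researcher, given the random seed of the first but new data, is likely to obtain exactly the same output.

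**Definition 1.1 (Replicability [ILPS22]).** An algorithm $\mathcal A$ with sample size $n$ is $\rho$-replicable if every data distribution satisfies $\Pr[\mathcal A(S_1;r)\ne\mathcal A(S_2;r)]\le\rho$. Here $S_1,S_2$ are independent samples of size $n$ and $r$ is a shared random seed.

We study what this requirement costs in boosting. Let $\mathcal X$ be a finite domain, and let all examples be labelled by a target $f:\mathcal X\to\{-1,1\}$. Write $\mathrm{Er}_{\mathcal D}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$. An algorithm $\mathcal W$ with sample size $m$ is a *$(\gamma,\eta,\delta)$-weak learner* for $f$ if it is $\eta$-replicable and, on every distribution $\mathcal D$, has error at most $1/2-\gamma$ with probability at least $1-\delta$.

**Definition 1.2 (Booster).** A booster is told $\mathcal X$, $m$ and the seed distribution of $\mathcal W$. It receives $n$ examples from $\mathcal D$, where $n$ may depend arbitrarily on $m,\gamma,\eta,\delta,\varepsilon,\rho$ but not on $\mathcal X$. It may call $\mathcal W$ adaptively on any samples and seeds, and it sees the whole truth table of each answer. Its output is an arbitrary function $H:\mathcal X\to\{-1,1\}$. For every $f$ and every $(\gamma,\eta,\delta)$-weak learner for $f$, it must be $\rho$-replicable and, on every $\mathcal D$, satisfy $\mathrm{Er}_{\mathcal D}(H)\le\varepsilon$ with probability at least $1-\rho$.

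A booster is *single-use* if it passes only its own input examples to $\mathcal W$, and each of them at most once.

Boosting goes back to Schapire [Sch90]. Without replicability, the optimal number of calls is $\Theta(\ln(1/\varepsilon)/\gamma^2)$ [Fre95]. The first replicable booster is due to Impagliazzo, Lei, Pitassi and Sorrell [ILPS22]. Larsen, Mathiasen and Svendsen [LMS25] improved it to the single-use booster rMetaBoost, which matches the non-replicable number of calls. However, rMetaBoost needs a very stable weak learner, with $\eta=O(\rho\gamma^2/\ln(1/\varepsilon))$, because it takes a union bound over all calls. This is expensive, since the sample size of a weak learner typically grows like $\eta^{-2}$. We ask how far the requirement can be weakened.

### 1.1 Our contribution

Throughout, $\gamma,\varepsilon,\rho,\eta\in(0,1/32]$, and
$$T=\frac{\ln(1/\varepsilon)}{\gamma^2},\qquad \lambda=\frac{T\eta}{\rho},\qquad Q^*=T\ln(2+\lambda)+\lambda^2 .$$
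Up to a constant, $\lambda$ is the factor by which $\eta$ exceeds what rMetaBoost tolerates. Our main result is the following.

**Theorem 1.3 (Lower bound).** For every $\delta\in(0,1)$ there is an $m_0$, polynomial in $1/\gamma$, $1/\eta$, $\ln(1/\delta)$ and $\ln(1/\rho)$, such that for weak learners of any sample size $m\ge m_0$:

* (a) every booster makes $\Omega(Q^*)$ calls in the worst case;
* (b) every single-use booster needs $n=\Omega(mQ^*/\varepsilon)$ examples.

The hidden constants are absolute.

The failure probability $\delta$ may be arbitrarily small. It cannot be zero, since a weak learner that never fails must output $f$ itself.

**Theorem 1.4 (Upper bound).** There is an absolute constant $c>0$ such that, if $\delta\le c\rho/T$, some single-use booster always makes $O(Q^*)$ calls and has sample complexity
$$\widetilde O\left(\frac{mQ^*}{\varepsilon}+\frac1{\rho^2\varepsilon\gamma^3}\right).$$

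The two theorems give three regimes.

| Replicability of the weak learner | Optimal number of calls |
|---|---|
| $\eta\le\rho/T$ | $\Theta(T)$ |
| $\rho/T\le\eta\le\rho\sqrt{\ln(T)/T}$ | $\Theta(T\ln(2+T\eta/\rho))$ |
| $\eta\ge\rho\sqrt{\ln(T)/T}$ | $\Theta(T^2\eta^2/\rho^2)$ |

They show how far the main theorem of [LMS25] can be improved.

* **With $O(T)$ calls, its replicability requirement is optimal.** Every such booster needs $\eta=O(\rho\gamma^2/\ln(1/\varepsilon))$, including the logarithm.
* **With $\widetilde O(T)$ calls, $\eta=\rho\gamma$ suffices**, and this is optimal up to logarithms. Write $m_{\mathcal W(\eta)}$ for the sample size of the weak learner at replicability $\eta$. The term $m_{\mathcal W(\widetilde\Theta(\rho\gamma^2))}/(\varepsilon\gamma^2)$ in their sample bound then becomes $m_{\mathcal W(\rho\gamma)}/(\varepsilon\gamma^2)$. By part (b), the factor $1/(\varepsilon\gamma^2)$ is necessary for single-use boosters.
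* **For constant $\eta$, the number of calls is $\Theta(\ln^2(1/\varepsilon)/(\rho^2\gamma^4))$.** More data, more computation and other aggregation rules do not reduce it.

Part (a) covers boosters that reuse examples. We make no claim about the number of examples that such boosters need.

The lower bound rests on a lemma about coins. There are $N$ coins with unknown biases $p\in[0,1]^N$. A *collector* flips coins of its choice adaptively and outputs a set $U\subseteq[N]\times\{0,1\}$. It may include $(i,b)$ only if it has seen coin $i$ land on $b$. Two runs of a collector share $p$ and a public seed that is independent of $p$. Their flips and their private randomness are independent.

**Lemma 1.5 (Collecting coins).** Let $k\ge1$, $\alpha\in(0,1/2]$, $\sigma\in(0,1/16]$ and $\Lambda=k\alpha/\sigma$. There is a distribution $\nu$ on $[0,1]$, with mass $\alpha$ on $(0,1)$, such that the following holds for every $N$ and $p\sim\nu^N$. Suppose a collector makes at most $q$ flips, has $|U|\ge k$ with probability at least $3/4$, and gives different outputs in two runs with probability at most $\sigma$. Then
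$$q=\Omega\big(k\ln(2+\Lambda)+\Lambda^2\big).$$

The upper bound rests on an amplifier that is cheap when the weak learner is already fairly stable.

**Lemma 1.6 (rAmplify).** Let $0<\tau<\eta$, and let $\mathcal W$ be a $(\gamma,\eta,\tau/8)$-weak learner. Then rAmplify is a $(\gamma,\tau,\tau)$-weak learner. On every distribution it calls $\mathcal W$ at most $d+Z$ times, on disjoint parts of its sample. Here $d=O(\ln(2+\eta/\tau))$ is fixed, and $Z\ge0$ satisfies $\mathbb E[Z]=O(\eta^2/\tau)$.

### 1.2 Related work

Freund [Fre95] proved the $\Omega(T)$ lower bound using a weak learner that returns noisy copies of the target. Random weak hypotheses also underlie the lower bounds for parallel boosting [KL24], and we use them too. Alon et al. [AGHM21] showed that general aggregation rules can beat Freund's bound for simple base classes, so it matters that we allow any output. We know of no earlier lower bound on the number of calls that exploits replicability.

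Known lower bounds for replicability count samples. They cover a single coin [ILPS22], realizable learning of finite classes [LMPS26, Zha26], and $N$ prescribed coins, for which Hopkins et al. [HIKLY24] proved that non-adaptive algorithms need $\widetilde\Omega(N^2/\rho^2)$ flips. Banihashem et al. [BBEGH26] showed that answering $k$ adaptively posed problems costs a factor $k^2$. These last two results are the closest precedents for our term $\lambda^2$. They do not apply directly, because a booster chooses its own questions, may discard answers, and commits to nothing until the end.

Our proof of the quadratic term adapts the Cauchy–Schwarz argument of O'Donnell and Servedio [OS07] for decision trees. Deb and Banerjee [DB26] use a related argument for replicable bandits, combining orthogonality of scores with integration over a cube of parameters. Our logarithmic term is analogous to the repetition cost of computing with noisy information [FRPU94].

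On the algorithmic side, [ILPS22] amplify replicability by searching several seeds for a frequent output, using a random threshold. Hopkins et al. [HIKLY24] gave a replicable coin test whose expected cost is linear in $1/\rho$, and Aamand et al. [AACNS25] made it optimal. Our rAmplify combines these ideas. What we add is the sharp dependence on $\eta$, which produces the middle regime.

### 1.3 High-Level Ideas

Our weak learner holds many pairs $h_{i,0},h_{i,1}$ of independent noisy copies of $f$. The seed selects a pair, and a random function of the sample selects one member of it. For most pairs this function is constant. For about an $\eta$ fraction it behaves like a coin of unknown bias. We turn any booster into a collector for these coins, which raises two difficulties.

First, two runs might build identical samples from their shared seed, and so obtain identical answers. We prevent this by making negative points extremely rare in the domain, and by returning a constant hypothesis unless the sample contains negative points. A run is unlikely to find such points outside its own data.

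Second, the output $H$ is an arbitrary function and does not say which weak hypotheses it uses. We recover that set from the truth table of $H$, and show that it has size $\Omega(T)$ when $H$ is accurate. Two runs with the same output have therefore collected the same $\Omega(T)$ hypotheses. This is in the spirit of the theorem of Gács and Körner [GK73] that exact agreement can only use what two parties have in common.

The two terms of Lemma 1.5 have different causes. A fair coin looks constant for $d$ flips with probability about $2^{-d}$, so a typical collected coin must be checked about $\ln\Lambda$ times. For the quadratic term, the likeliest output must change as the bias of any collected coin moves from one end of $[0,1]$ to the other. With $q$ flips, the rates of change in all these directions sum to at most $\sqrt q$. So there is a sizeable set of biases at which no output dominates.

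## 2 Our Hard Weak Learner

In this section we prove Theorem 1.3 from Lemma 1.5. Set
$$\beta=6\gamma,\qquad J=\Big\lceil\frac{2\ln(2/\delta)}{\gamma^2}\Big\rceil,\qquad \Delta=\frac{\gamma\eta}{16(J+1)},\qquad m_0=\Big\lceil\frac2{\Delta^2}\ln\frac{16(2J+1)}{\eta\delta}+\log_2\frac{100}\rho\Big\rceil .$$
Let $\nu$ be given by Lemma 1.5 for
$$k=T/432,\qquad \alpha=\eta/4,\qquad \sigma=2\rho .$$
Then $k\ge8$ and $\Lambda=\lambda/3456$.

Fix $m\ge m_0$ and a booster that uses $n$ examples and at most $Q\ge1$ calls. We cut it off after $Q$ calls even if its oracle is not a valid weak learner. Put $\kappa=\rho/(100\,Qm\,3^Q)$. The domain is $\mathcal X=[N]$. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed.

The instance is random and has two independent parts.

* **The matrix.** It has an independent column for each $x\in\mathcal X$. To draw a column, set $f(x)=-1$ with probability $\kappa$ and $f(x)=1$ otherwise. Then, independently for each *row* $a\in[N]\times\{0,1\}$, set $h_a(x)=f(x)$ with probability $(1+\beta)/2$ and $h_a(x)=-f(x)$ otherwise.
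* **The table.** Draw $p\sim\nu^N$. For all $i\in[N]$ and $S\in\mathcal X^m$, draw independent bits $\mathrm{coin}(i,S)\sim\mathrm{Bernoulli}(p_i)$.

The distribution $\mathcal D^*$ spreads mass $4\varepsilon$ uniformly over the negative points and the remaining mass uniformly over the positive points. Both sets are nonempty with probability $1-o(1)$.

Write $\mathrm{cor}_{\mathcal D}(h)=1-2\,\mathrm{Er}_{\mathcal D}(h)$, and let $\mathrm{cor}_S(h)$ be the average of $f(x)h(x)$ over $S$. The weak learner has the instance built in, so it ignores the labels it is given.

> **Algorithm 1: HardWL$(S;r)$**
>
> *Input:* $S\in\mathcal X^m$. The seed $r$ consists of independent uniform $z\in[5\gamma/2,7\gamma/2]$ and $i_1,\dots,i_J\in[N]$.
>
> 1. If $\mathrm{cor}_S(\mathbf 1)>z$, return the constant hypothesis $\mathbf 1$.
> 2. Let $G(S,z)=\{i:\min_b\mathrm{cor}_S(h_{i,b})>z\}$.
> 3. Let $i$ be the first of $i_1,\dots,i_J$ that lies in $G(S,z)$. If there is none, return $\mathbf 1$.
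> 4. Return $h_{i,\mathrm{coin}(i,S)}$.

A call reads the table only if $\mathrm{cor}_S(\mathbf 1)\le7\gamma/2<1/3$. In that case **at least $m/3$ entries of $S$ are negative points**.

### 2.1 Analysis of HardWL

The analysis has four parts.

1. HardWL is a valid weak learner.
2. Two runs of the booster read disjoint parts of the table.
3. An accurate output identifies many hypotheses that the run received.
4. The booster yields a collector.

**Lemma 2.1 (Validity).** With probability $1-o(1)$ over the instance, HardWL is a $(\gamma,\eta,\delta)$-weak learner for $f$.

*Proof.* Let $F=\{i:0<p_i<1\}$. We first show that the following two properties hold with probability $1-o(1)$.

* (P1) For every distribution $\mathcal D$, at least $\gamma^2N/2$ indices $i$ satisfy $\min_b\mathrm{cor}_{\mathcal D}(h_{i,b})\ge4\gamma$.
* (P2) For every $S$ and $z$, we have $|G(S,z)\cap F|\le\alpha|G(S,z)|+N^{2/3}$.

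For (P1), let $s=\lceil2\gamma^{-2}\ln(8N)\rceil$ and fix $S'\in\mathcal X^s$. The $2N$ numbers $\mathrm{cor}_{S'}(h_a)$ are independent, are at most $1$, and have mean $6\gamma$. So each is at least $5\gamma$ with probability at least $\gamma$. By Hoeffding's inequality, at least $\gamma^2N/2$ indices have both correlations at least $5\gamma$, except with probability $e^{-\gamma^4N/2}$. Since $N^se^{-\gamma^4N/2}=o(1)$, this holds for all $S'$ simultaneously with probability $1-o(1)$.

Now take any $\mathcal D$. A sample $S'\sim\mathcal D^s$ approximates all $2N$ correlations within $\gamma$, except with probability $4Ne^{-s\gamma^2/2}<1$. So some $S'$ does, and (P1) follows.

For (P2), there are at most $(m+2)N^m$ distinct sets $G(S,z)$, and they are independent of $p$. By Hoeffding's inequality, each violates (P2) with probability at most $e^{-2N^{1/3}}$. A union bound gives (P2).

Fix an instance that satisfies (P1) and (P2), and in which $\mathrm{coin}(i,\cdot)$ is constant for every $i\notin F$, as holds almost surely. Fix any $\mathcal D$. Call $S$ *accurate* if $|\mathrm{cor}_S(h)-\mathrm{cor}_{\mathcal D}(h)|\le\Delta$ for $h=\mathbf 1$ and for all $h=h_{i_j,b}$. A sample $S\sim\mathcal D^m$ is inaccurate with probability at most $2(2J+1)e^{-m\Delta^2/2}\le\eta\delta/8$.

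*Advantage.* By (P1), some $i_j$ has both correlations at least $4\gamma$, except with probability $(1-\gamma^2/2)^J\le\delta/2$. If $S$ is also accurate, this index lies in $G(S,z)$, so the algorithm returns in line 1 or line 4. The returned hypothesis then has $\mathrm{cor}_{\mathcal D}\ge z-\Delta\ge2\gamma$, so its error is at most $1/2-\gamma$. The total failure probability is at most $\delta$.

*Replicability.* Two samples $S_1,S_2$ are both accurate except with probability $\eta/4$. The threshold $z$ lies within $\Delta$ of one of the $J+1$ numbers $\mathrm{cor}_{\mathcal D}(\mathbf 1)$ and $\min_b\mathrm{cor}_{\mathcal D}(h_{i_j,b})$ with probability at most $2\Delta(J+1)/\gamma=\eta/8$. Outside these events, the two runs either both return $\mathbf 1$ or select the same index $i$. They can then differ only if $i\in F$.

Condition on $S_1$ and $z$, and write $G=G(S_1,z)$. By (P2), the first run selects an index in $F$ with probability at most
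$$\sum_{j=1}^J\Big(1-\frac{|G|}N\Big)^{j-1}\frac{|G\cap F|}N\le\alpha+JN^{-1/3}\le\frac\eta2$$
for large $N$. The three probabilities sum to less than $\eta$. ∎

For the next two parts, we view a run of the booster as revealing the matrix gradually. Fix all randomness other than the matrix.

To generate a training example, draw its label $y$, which is $-1$ with probability $4\varepsilon$. Then inspect independent uniform points until one has $f(x)=y$. Reveal the whole column of each inspected point, including its value of $f$, and let $I$ be the set of inspected points. We give up, and use a dummy training set, if the $n$ examples need more than $N^{1/3}$ inspections. This has probability $o(1)$: with probability $1-o(1)$ each label occupies at least a $\kappa/2$ fraction of $\mathcal X$, and then the expected number of inspections is at most $2n/\kappa$.

When the booster calls HardWL on $S$, reveal the columns of the points in $S$. They determine which hypothesis is returned. If it is a row, reveal that row.

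Every step depends only on entries revealed earlier. The event that a given history occurs is therefore the event that certain entries take certain values. As the columns are independent, we obtain:

> (★) Given the history at any time, the unrevealed columns are independent. Each has the law of a random column conditioned on its entries in the revealed rows.

**Lemma 2.2 (Disjoint reads).** Run the booster twice on the same random instance, with a shared seed and independent training sets. The probability that some table entry is read in both runs is at most $\rho/50+o(1)$.

*Proof.* Consider one run. At most $Q$ rows are revealed, and each changes the odds of $f(x)=-1$ by a factor of at most $(1+\beta)/(1-\beta)\le3$. By (★), a point whose column is unrevealed just before a call is negative with conditional probability at most $3^Q\kappa$. The calls contain at most $Qm$ points. So, except with probability $Qm3^Q\kappa=\rho/100$, every negative point that occurs in a call belongs to $I$.

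Suppose this holds for both runs and that both read the entry $(i,S)$. Since $S$ contains a negative point, their inspected sets intersect. These sets are contained in two independent sequences of at most $N^{1/3}$ uniform points, which intersect with probability at most $N^{-1/3}$. ∎

We next define the set of rows on which a function $H$ depends. For a set $B$ of at most $Q$ rows, a pattern $v\in\{-1,1\}^B$ and a label $y$, define the *cell*
$$\mathcal X(B,v,y)=\{x: f(x)=y\text{ and }h_a(x)=v_a\text{ for all }a\in B\}.$$
Let $\bar H(B,v,y)$ be the fraction of this cell on which $H=-1$, or $0$ if the cell is empty. Let $v^{\oplus a}$ be $v$ with coordinate $a$ negated. Define $\mathrm{Dep}(H)$ to be the set of rows $a$ for which some such $B\ni a$ and some $v$ satisfy
$$|\bar H(B,v,1)-\bar H(B,v^{\oplus a},1)|>N^{-1/4}.$$
This set is determined by $H$ and the matrix, regardless of how $H$ was computed.

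**Lemma 2.3 (Dependence).** Let $H$ be the output of a run, and let $A$ be the set of rows returned to it. With probability $1-o(1)$, both of the following hold:

* $\mathrm{Dep}(H)\subseteq A$;
* if $\mathrm{Er}_{\mathcal D^*}(H)\le\varepsilon$, then $|\mathrm{Dep}(H)|\ge k$.

*Proof.* Let $(\mathbf y,\mathbf h)$ be the label and the entries of a fresh random column. Probabilities and expectations that involve $(\mathbf y,\mathbf h)$ are over this column only. There are $N^{O(1)}$ cells. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ they all satisfy
$$|\mathcal X(B,v,y)|=N\Pr[\mathbf h_B=v,\mathbf y=y]\pm N^{2/3}.\tag{1}$$

Condition on the complete history of the run, which fixes $A$ and $H$. For $w\in\{-1,1\}^A$, let $\mathcal X_w$ be the set of points with unrevealed columns and pattern $w$ on $A$. Let $g(w)$ be the fraction of $\mathcal X_w$ on which $H=-1$, or $0$ if $\mathcal X_w$ is empty.

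Only $O(N^{1/3})$ columns are revealed. By (★), Hoeffding's inequality and a union bound, with conditional probability $1-o(1)$ every cell $\mathcal X(B,v,y)$ contains
$$\sum_w g(w)\,|\mathcal X_w|\,\Pr[\mathbf h_B=v,\mathbf y=y\mid\mathbf h_A=w]\pm O(N^{2/3})\tag{2}$$
points with $H=-1$.

So (1) and (2) hold together with probability $1-o(1)$, and we assume both. By (1), $|\mathcal X_w|=N\Pr[\mathbf h_A=w]\pm O(N^{2/3})$. Also, the probability in (1) is at least $\kappa4^{-Q}$, which does not depend on $N$. Dividing (2) by (1) gives, uniformly over all cells,
$$\bar H(B,v,y)=\mathbb E[g(\mathbf h_A)\mid\mathbf h_B=v,\mathbf y=y]\pm O(N^{-1/3}).\tag{3}$$

The entries of $\mathbf h$ are independent given $\mathbf y$. So if $a\notin A$, the expectation in (3) does not depend on $v_a$. For large $N$ this gives $\mathrm{Dep}(H)\subseteq A$.

If $a\in A\setminus\mathrm{Dep}(H)$, then (3) with $B=A$ gives $|g(w)-g(w^{\oplus a})|=O(N^{-1/4})$ for every $w$. Fix these at most $Q$ coordinates to $1$. We obtain a $[0,1]$-valued function $g'$ that depends only on the coordinates in $\mathrm{Dep}(H)$ and satisfies $\|g-g'\|_\infty=o(1)$.

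Suppose that $\mathrm{Er}_{\mathcal D^*}(H)\le\varepsilon$. Then $H=-1$ on at least a $3/4$ fraction of the negative points, and on at most an $\varepsilon/(1-4\varepsilon)$ fraction of the positive points. By (3) with $B=\emptyset$, for large $N$,
$$s_-:=\mathbb E[g'(\mathbf h_A)\mid\mathbf y=-1]\ge2/3,\qquad s_+:=\mathbb E[g'(\mathbf h_A)\mid\mathbf y=1]\le2\varepsilon .$$
The laws of a single entry under $\mathbf y=-1$ and $\mathbf y=1$ have KL divergence $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2=144\gamma^2$. By additivity of KL divergence and the data processing inequality,
$$144\gamma^2\,|\mathrm{Dep}(H)|\ge\mathrm{KL}\big(\mathrm{Ber}(s_-)\,\|\,\mathrm{Ber}(s_+)\big)\ge\tfrac23\ln\tfrac1{2\varepsilon}-\ln2\ge\tfrac13\ln\tfrac1\varepsilon .$$
The last step uses $\varepsilon\le1/32$. Hence $|\mathrm{Dep}(H)|\ge T/432=k$. ∎

**Proof of Theorem 1.3.** We build a collector. Its public seed consists of the matrix and the booster's seed. It generates a training set privately, as described above, and simulates the booster with HardWL. When an entry $\mathrm{coin}(i,S)$ is needed for the first time, it flips coin $i$ and stores the result. It outputs $U=\mathrm{Dep}(H)\cap A$. This is a legal collector, and it makes at most $Q$ flips.

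One run of the collector is distributed as one run of the booster on the random instance. By Lemmas 2.1 and 2.3,
$$\Pr[|U|\ge k]\ge1-\rho-o(1).$$

Two runs of the collector fill in two tables that are independent given $p$, whereas two runs of the booster share one table. Generate the entries on demand. The two experiments can then be coupled to agree until the second run reads an entry that the first run has read. By Lemma 2.2, this happens with probability at most $\rho/50+o(1)$.

With a shared table, Lemma 2.1 and the replicability of the booster give $H_1=H_2$ except with probability $\rho+o(1)$. By Lemma 2.3, the two sets output are $\mathrm{Dep}(H_1)$ and $\mathrm{Dep}(H_2)$ except with probability $o(1)$. So the collector satisfies
$$\Pr[U_1\ne U_2]\le\rho+\rho/50+o(1).$$
For large $N$, Lemma 1.5 applies with $\sigma=2\rho$. It gives $Q=\Omega(k\ln(2+\Lambda)+\Lambda^2)=\Omega(Q^*)$ with an absolute constant, which proves (a).

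For (b), a single-use booster makes at most $n/m$ calls, so the construction applies. Let $n_-\sim\mathrm{Bin}(n,4\varepsilon)$ be the number of negative training examples. Each call that reads the table uses up at least $m/3$ of them, so there are at most $3n_-/m$ flips. The Chernoff bound $\Pr[n_-\ge t]\le2^{-t}$, valid for $t\ge6\,\mathbb E[n_-]$, gives
$$\Pr[n_-\ge24\varepsilon n+m]\le2^{-m}\le\rho/100 .$$
Let the collector stop and output $\emptyset$ if it would exceed $q=72\varepsilon n/m+3$ flips. This affects each run with probability at most $\rho/100$, so Lemma 1.5 still applies and $q=\Omega(Q^*)$. Since $q\ge k\ge8$, we have $72\varepsilon n/m\ge q/2$, which proves (b). ∎

## 3 A Matching Boosting Algorithm

Our algorithm is rMetaBoost with rAmplify as its weak learner and a cap on the total number of calls. We use the following form of Theorem 1.2 of [LMS25]. The details in it come from their Algorithms 1 and 2, Lemmas 2.4–2.7 and Section 3.2.

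**Theorem 3.1 (rMetaBoost [LMS25]).** There is an absolute constant $C_0$ with the following property. Let $\rho'\in(0,1)$, $K=\lceil C_0T\rceil$ and $\tau=\rho'/(C_0K)$. Given a $(\gamma,\tau,\tau)$-weak learner, rMetaBoost can be run so that:

1. It makes at most $K$ calls. Each uses a fresh seed and fresh i.i.d. examples from a distribution that is fixed before the call.
2. It is $\rho'$-replicable and has error at most $\varepsilon$ with probability at least $1-\rho'$.
3. The examples for the calls are drawn by rejection sampling from $\mathcal D$. With probability at least $1-\rho'$, the acceptance probability is at least $\varepsilon/C_0$ in every call. The rest of the algorithm uses $\widetilde O(1/(\rho'^2\varepsilon\gamma^3))$ examples.

In [LMS25] the weak learner has no failure probability. By item 1, allowing failure probability $\tau$ adds a bad event of probability at most $K\tau$ to each run, which the constants absorb.

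**Proof of Theorem 1.4.** Take $\rho'=\rho/8$, so that $\tau=\Theta(\rho/T)$. Choose $c$ so that $\delta\le\tau/8$. If $\eta\le\tau$, run rMetaBoost on $\mathcal W$ itself, and take $d=1$ and $Z=0$ below. Otherwise run it on rAmplify.

By item 1 and Lemma 1.6, the number of calls to $\mathcal W$ is at most $Kd+Z_{\rm tot}$, where $Z_{\rm tot}\ge0$ and
$$Kd=O(T\ln(2+\lambda)),\qquad \mathbb E[Z_{\rm tot}]=O(K\eta^2/\tau)=O(\rho\lambda^2).$$
We abort if the number of calls would exceed $Q=Kd+C_1\lambda^2$. For a large enough constant $C_1$, Markov's inequality bounds the probability of this by $\rho/8$.

We run the rejection sampling lazily, generating an example only when it is about to be read. Unread examples do not affect the run. The calls read at most $mQ$ accepted examples. By item 3 and a Chernoff bound, $O((mQ+\ln(1/\rho))/\varepsilon)$ examples from $\mathcal D$ suffice to produce them, except with probability $\rho'+\rho/8$. We also abort if these examples run out.

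A run aborts with probability at most $3\rho/8$, and it then outputs $\mathbf 1$. So two runs disagree with probability at most $\rho'+6\rho/8\le\rho$, and a run is inaccurate with probability at most $\rho/2$. The booster is single-use, and both resource bounds follow. ∎

## 4 Auxiliary Bounds and Subroutines

It remains to prove Lemmas 1.5 and 1.6.

### 4.1 Collecting coins

We use two priors. Each puts mass $(1-\alpha)/2$ on $0$ and the same mass on $1$. The prior $\nu_1$ puts the remaining mass $\alpha$ on $1/2$. The prior $\nu_2$ distributes it as $\sin^2\theta$ for a uniform $\theta\in(0,\pi/2)$.

**Proof of Lemma 1.5.** We prove $q=\Omega(k\ln(2+\Lambda))$ under $\nu_1$ and $q=\Omega(\Lambda^2)$ under $\nu_2$. The lemma follows by choosing the prior whose term is larger. Note that $q\ge k$, because $|U|\le q$.

Let $\omega$ be the public seed. Let $P_p(u)$ be the probability of the output $u$ given $\omega$ and $p$, with $\omega$ left out of the notation. Put
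$$V(p)=1-\sum_uP_p(u)^2 .$$
Then $\mathbb E[V]\le\sigma$ and $V\ge1-\max_uP_p(u)$. By Markov's inequality,
$$\Pr\Big[\max_uP_p(u)<3/4\Big]\le4\sigma\le1/4 .\tag{4}$$
The probability that some $u$ with $|u|<k$ has $P_p(u)\ge3/4$ is at most $(1/4)/(3/4)=1/3$. So with probability at least $1/3$, some $u$ with $|u|\ge k$ has $P_p(u)\ge3/4$. Such a $u$ involves at least $k/2$ distinct coins.

Let $E_i$ be the event, over $(\omega,p)$, that some $u$ involving coin $i$ has $P_p(u)\ge3/4$. We have shown that
$$\sum_i\Pr[E_i]\ge k/6 .\tag{5}$$
Write $p^{i\to t}$ for $p$ with $p_i$ replaced by $t$. A collector reports only outcomes that it has seen, so
$$(i,b)\in u\quad\Longrightarrow\quad P_{p^{i\to1-b}}(u)=0 .\tag{6}$$

*The logarithmic term, under $\nu_1$.* Let $d=\lceil192q/k\rceil$. Let $e_i(p)$ be the probability, given $\omega$ and $p$, that coin $i$ is flipped more than $d$ times. Then $\sum_ie_i(p)\le q/d$.

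Put $\ell_i=e_i(p^{i\to0})+e_i(p^{i\to1})$. The biases $0$ and $1$ each have prior mass at least $1/4$, so $\mathbb E[\ell_i]\le4\,\mathbb E[e_i]$. Hence $\sum_i\Pr[\ell_i>1/4]\le16q/d\le k/12$. By (5), the events $E_i'=E_i\cap\{\ell_i\le1/4\}$ satisfy
$$\sum_i\Pr[E_i']\ge k/12 .$$

Give each coin an infinite tape of independent outcomes, read in order. For fixed $\omega$ and $p$, define
$$V_i(p)=\sum_u\mathrm{Var}\big(\Pr[U=u\mid\text{tape }i]\big).$$
The tapes are independent, so the projections of $\mathbb 1\{U=u\}-P_p(u)$ onto the individual tapes are orthogonal. Therefore
$$\sum_iV_i(p)\le\sum_u\mathrm{Var}(\mathbb 1\{U=u\})=V(p).$$

We claim that $V_i(p^{i\to1/2})\ge2^{-d}/8$ whenever $(\omega,p)\in E_i'$. Let $u$ witness $E_i$. Under the biases $p^{i\to1/2}$, let $a$ be the probability of the output $u$. Let $a_b$ be this probability conditioned on the first $d$ entries of tape $i$ all being $b$.

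The conditioned run can be coupled to agree with a run under $p^{i\to b}$ until coin $i$ is flipped for the $(d+1)$st time. So
$$|a_b-P_{p^{i\to b}}(u)|\le e_i(p^{i\to b}).$$
Consider the three numbers $P_{p^{i\to0}}(u)$, $a$ and $P_{p^{i\to1}}(u)$. One of them is at least $3/4$, because $p_i\in\{0,1/2,1\}$. Another is $0$, by (6). Since $\ell_i\le1/4$, two of $a_0,a,a_1$ differ by at least $1/2$. Hence $|a_0-a|+|a_1-a|\ge1/2$.

The two conditioning events are disjoint and each has probability $2^{-d}$. By Jensen's inequality,
$$V_i(p^{i\to1/2})\ge2^{-d}\big((a_0-a)^2+(a_1-a)^2\big)\ge2^{-d}/8,$$
which proves the claim.

The bias $p_i$ equals $1/2$ with probability $\alpha$, independently of $\omega$ and the other biases. So
$$\sigma\ge\sum_i\mathbb E[V_i(p)]\ge\alpha\sum_i\mathbb E\big[V_i(p^{i\to1/2})\big]\ge\frac{\alpha k\,2^{-d}}{96}.$$
Thus $\log_2\Lambda\le d+7\le200q/k$. Together with $q\ge k$, this gives $q=\Omega(k\ln(2+\Lambda))$.

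*The quadratic term, under $\nu_2$.* Write $p_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$, and let $\partial_i=\partial/\partial\theta_i$. For fixed $\omega$, the probability $P_p(u)$ is a polynomial in $p$. Let $F=\{i:0<p_i<1\}$. We claim that for all $\omega$, $p$ and $u$,
$$\sum_{i\in F}|\partial_iP_p(u)|\le\sqrt q .\tag{7}$$

For $i\in F$, let $M_i$ be the sum of $2(b-p_i)/\sqrt{p_i(1-p_i)}$ over the outcomes $b$ of the flips of coin $i$. This is the logarithmic derivative, with respect to $\theta_i$, of the probability of the transcript. So $\partial_iP_p(u)=\mathbb E[\mathbb 1\{U=u\}M_i]$, where the expectation is over one run with $\omega$ and $p$ fixed.

Let $s_i$ be the sign of $\partial_iP_p(u)$, and let $M=\sum_{i\in F}s_iM_i$. Ordered by time, $M$ is a sum of at most $q$ martingale differences, each with conditional variance at most $4$. So $\mathbb E[M]=0$ and $\mathbb E[M^2]\le4q$. The left side of (7) equals $\mathrm{Cov}(\mathbb 1\{U=u\},M)$. By Cauchy–Schwarz this is at most $\frac12\cdot2\sqrt q$, which proves (7).

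Now define
$$\Gamma_i=\mathbb 1\{i\in F\}\sum_u\mathbb 1\{1/2<P_p(u)<3/4\}\,|\partial_iP_p(u)| .$$
At most one $u$ contributes, and only when the event in (4) occurs. By (4) and (7),
$$\sum_i\mathbb E[\Gamma_i]\le4\sigma\sqrt q .$$

For a bound in the other direction, fix $\omega$ and all biases except $p_i$. Suppose $E_i$ holds for some value of $p_i$, with witness $u$. As a function of $\theta_i$, the probability $P_p(u)$ takes a value of at least $3/4$. By (6) it also takes the value $0$. It therefore crosses the interval $(1/2,3/4)$, and so $\int_0^{\pi/2}\Gamma_i\,d\theta_i\ge1/4$.

The prior density of $\theta_i$ on $(0,\pi/2)$ is $2\alpha/\pi$. Hence $\mathbb E[\Gamma_i]\ge\frac\alpha{2\pi}\Pr[E_i]$. Summing over $i$ and using (5),
$$\frac{\alpha k}{12\pi}\le4\sigma\sqrt q .$$
That is, $q\ge\Lambda^2/(48\pi)^2$. ∎

### 4.2 rAmplify

The amplifier searches for a seed on which $\mathcal W$ has a dominant output. It first runs a short unanimity test, and it starts a longer sequential test only if that fails. Set
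$$L=\Big\lceil\log_2\frac{800\eta}\tau\Big\rceil,\quad d=4L,\quad \Delta_\ell=\frac{2^{-\ell}}{10},\quad \zeta_\ell=4^{-(L-\ell+1)},\quad n_\ell=\Big\lceil\frac{2\ln(2/\zeta_\ell)}{\Delta_\ell^2}\Big\rceil .$$

> **Algorithm 2: Check$(r,z)$**
>
> Every call uses the seed $r$ and $m$ fresh examples.
>
> 1. Call $\mathcal W$ $d$ times. If all answers are equal, return that answer.
> 2. For stages $\ell=1,\dots,L$:
>    * Call $\mathcal W$ $n_\ell$ times. Let $\hat h$ be a most frequent answer and $\hat t$ its relative frequency.
>    * If $\hat t>z+\Delta_\ell$, return $\hat h$. If $\hat t<z-\Delta_\ell$, return $\bot$.
> 3. Return $\bot$.

The seed of rAmplify consists of $\lceil\log_2(4/\tau)\rceil$ independent pairs $(r,z)$. In each pair, $r$ is a seed for $\mathcal W$ and $z$ is independent and uniform in $[3/5,4/5]$. The algorithm runs Check on these pairs in order and returns the first answer other than $\bot$. If there is none, it returns $\mathbf 1$.

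**Proof of Lemma 1.6.** Fix a distribution. Let $P_r$ be the law of $\mathcal W(S;r)$, let $h_r$ be a likeliest output, and let $t_r=P_r(h_r)$. Put $v_r=\sum_hP_r(h)(1-P_r(h))$. Then $1-t_r\le v_r$ and $\mathbb E[v_r]\le\eta$.

The *ideal answer* for $(r,z)$ is $h_r$ if $t_r>z$, and $\bot$ otherwise. It does not depend on the examples. We first bound the probability that Check departs from it.

If line 1 returns an $h$ with $P_r(h)>4/5$, the answer is ideal. So line 1 errs with probability at most
$$\mathbb E\sum_{h:P_r(h)\le4/5}P_r(h)^d\le5(4/5)^{d-1}\,\mathbb E[v_r]\le7\eta2^{-L}.$$

Call stage $\ell$ *accurate* if every relative frequency in it is within $\Delta_\ell$ of its probability. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that the empirical distribution function of $s$ samples deviates from the true one by more than $x$ with probability at most $2e^{-2sx^2}$. Order the hypotheses arbitrarily and take $x=\Delta_\ell/2$. Then, given everything before it, stage $\ell$ is inaccurate with probability at most $\zeta_\ell$.

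An accurate stage that returns gives the ideal answer. An accurate stage that does not return has $|t_r-z|\le2\Delta_\ell$, which forces $t_r\le9/10$. By Markov's inequality, $\Pr[t_r\le9/10]\le10\eta$. Given $r$, the threshold $z$ lies within $2\Delta_\ell$ of $t_r$ with probability at most $2\cdot2^{-\ell}$.

Let $R_\ell$ be the probability of reaching stage $\ell$, and let $R_{L+1}$ be the probability of reaching line 3. Then
$$R_1\le d\eta,\qquad R_{\ell+1}\le20\eta2^{-\ell}+\zeta_\ell R_\ell .$$
This gives $R_2\le11\eta$. Since $\zeta_\ell\le1/4$, induction gives $R_\ell\le80\eta2^{-\ell}$ for $2\le\ell\le L+1$. So Check departs from the ideal answer with probability at most
$$7\eta2^{-L}+\sum_{\ell=1}^L\zeta_\ell R_\ell+R_{L+1}\le(7+42+40)\,\eta2^{-L}\le\tau/8 .$$
The expected number of calls in line 2 is
$$\sum_{\ell=1}^LR_\ell n_\ell=O(\eta L^2)+O\Big(\eta\sum_{\ell=2}^L2^\ell(L-\ell+1)\Big)=O(\eta2^L).$$

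*Replicability.* Let $h^*$ be the output that rAmplify would give if every answer were ideal. It depends only on the seed and the distribution. The ideal answer is $\bot$ with probability at most $\Pr[t_r\le4/5]\le5\eta\le1/2$. So the actual output differs from $h^*$ with probability at most $\sum_{j\ge0}2^{-j}\tau/8=\tau/4$. Two runs therefore disagree with probability at most $\tau/2$.

*Advantage.* Call a hypothesis bad if its error exceeds $1/2-\gamma$. If the ideal answer for $(r,z)$ is a bad hypothesis, then $\mathcal W$ fails on the seed $r$ with probability at least $3/5$. So this happens with probability at most $\frac53\cdot\frac\tau8$. All ideal answers are $\bot$ with probability at most $\tau/4$. Hence $h^*$ is bad with probability at most $2\cdot\frac53\cdot\frac\tau8+\frac\tau4=\frac{2\tau}3$, and the actual output is bad with probability less than $\tau$.

*Number of calls.* Check returns $\bot$ with probability at most $5\eta+\tau/8\le6\eta$. So the expected number of pairs tried after the first is $O(\eta)$. Let $Z$ count all calls except the first $d$. Then
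$$\mathbb E[Z]=O(\eta d)+O(\eta2^L)=O(\eta^2/\tau).\qquad∎$$
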